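# BORROWING GAINS AND UNCERTAINTY IN HIGH-DIMENSIONAL BAYESIAN SURVIVAL DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In generalized Bayesian survival distillation, a fixed teacher guides the posterior of a student hazard model. The known formulas for the resulting risk and uncertainty keep the student dimension $p$ and the borrowing weight $\eta$ fixed, and they assume posterior normality and convergence of moments. We prove finite-sample versions from conditions on the model alone. They allow $p$ up to a small constant fraction of the cohort size $n$, are uniform in $\eta$, and cover misspecified teachers and nonconvex students with dependent sub-Gaussian features. The two variance formulas remain valid whenever $p=o(n)$. The risk formula acquires an explicit third term, which can make every positive borrowing weight harmful. Without that term, the formula holds for a randomly drawn patient when $p=o(n)$, and for every root-$n$ survival functional only when $p^2=o(n)$. Under exact guidance, credible intervals retain coverage when $p=o(n)$ and $p^2=o\{n(1+\eta)\}$. A logistic example shows that none of these orders can be improved. For local teachers, a recentering step restores the original risk formula throughout $p=o(n)$.

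## 1 INTRODUCTION

An external survival model is most useful when the target cohort is small relative to the model being fitted. Anonymous (2027) incorporate such a teacher by adding $\eta$ times a Kullback–Leibler guidance loss to the negative log-likelihood of a discrete-time student. Write $a=(1+\eta)^{-1}$, and let the teacher's logits differ from the truth by $hd_k(x)/\sqrt n$. For a survival probability $\phi$ with posterior mean $\bar\phi$, their main result (Equations 6–7 and Corollary 5) is

$$nV_{\rm samp}\to a^2v_\phi,\qquad nV_{\rm post}\to av_\phi,\qquad n\,\mathrm{MSE}(\bar\phi)\to\mathcal R_\phi(\eta)=a^2v_\phi+(1-a)^2h^2c_\phi^2. \tag{1}$$

Here $V_{\rm samp}$ is the variance of $\bar\phi$ over cohorts, $V_{\rm post}$ is the posterior variance, $v_\phi$ is the target-only asymptotic variance, and $c_\phi$ measures sensitivity to the teacher's error.

Equation (1) is derived for fixed $p$, fixed $\eta$ and a negligible prior. Posterior normality and uniform integrability are among its hypotheses. The neural students simulated in that paper have 90 and 234 parameters for 500 patients, with weights up to 30 in the main comparisons. It is therefore natural to ask which parts of (1) survive when $p$ and $\eta$ grow, and what replaces the rest.

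We make three contributions.

1. We prove an expansion of the posterior mean and a normal approximation to the posterior of $\phi$. Both hold for all $p\le c_0n$ and all $\eta\ge0$, with errors smaller than the natural size of each term by a factor $\sqrt{p/n}$. The teacher need not be close to the truth, and the student need not be correctly specified.
2. For local teachers we derive the risk law that replaces (1). It contains a dimension bias that interacts with the teacher's bias. We also show how to remove this term.
3. We find the largest order of dimension at which the posterior-variance formula, the risk formula and interval coverage hold.

## 2 RELATED WORK

**Teacher guidance and generalized Bayes.** The guidance loss is due to Deng et al. (2026), and the bias–variance view of distillation to Menon et al. (2021). Anonymous (2027) obtain (1) from the fixed-dimensional theory of loss-based posteriors (Bissiri et al., 2016; Miller, 2021). Jeon et al. (2026) prove a Bernstein–von Mises theorem for a Cox posterior guided by correct external predictions, and correct its conservative variance. Their number of covariates is also fixed.

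**Posteriors in growing dimension.** Katsevich (2025) proves normality of the whole posterior in generalized linear models when $p^2\ll n$. Katsevich & Katsevich (2026) develop Laplace expansions beyond that range. These approximate a given posterior, whereas (1) also concerns its behavior over repeated cohorts. Sáenz & Sur (2026) identify limits of coordinate marginals in generalized linear models when $p$ is proportional to $n$. We do not compute general proportional limits. Our bounds instead resolve the risk on the scale $a/\sqrt n$, uniformly in $a$, and allow nonconvex students and outcome-dependent risk sets.

**Bias of plug-in estimators.** Second-order corrections to modes and posterior means are classical (Cox & Snell, 1968; Lindley, 1980), as is the barrier $p^2\asymp n$ for maximum likelihood (Portnoy, 1988). The closest finite-sample expansion is that of Lin et al. (2024). For general Z-estimators with $p^{3/2}\ll n$, they bound the root-$n$ remainder by $\sqrt{p/n}+p^{3/2}/n$, up to logarithms. For the index models considered here, we cover posterior means as well as modes, remove the logarithms, and show that the $p^{3/2}/n$ part is nonrandom. The last fact carries the variance formulas from $p\ll n^{2/3}$ to $p=o(n)$.

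**Proof techniques.** We use the leave-one-out method of El Karoui et al. (2013) and Lei et al. (2018). Ma et al. (2020) apply it along gradient descent, and we apply it along stationary Langevin diffusions. Replacing a posterior by a log-concave surrogate follows Nickl & Wang (2024). Rosa (2026) uses Stein's method for posterior functionals. Our recentering is a sample-split one-step estimator in the sense of Schick (1986).

## 3 SURVIVAL DISTILLATION WITH A GROWING STUDENT

### 3.1 The guided posterior

There are $n$ independent, identically distributed patients and $K$ intervals. Patient $i$ has covariates $X_i$, at-risk indicators $A_{ik}$ and event indicators $\delta_{ik}$. The student has hazards $\lambda_{\theta,k}=\operatorname{expit}f_{\theta,k}$, with $\theta\in\Theta\subset\mathbb R^p$, and survival curve $S_\theta(t_k\mid x)=\prod_{j\le k}\{1-\lambda_{\theta,j}(x)\}$. The teacher is a deterministic map $\widetilde\lambda_k(x)\in[0,1]$. Put $\bar\delta_{ik}=a\delta_{ik}+(1-a)\widetilde\lambda_k(X_i)$ and

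$$\ell_i(\theta)=\sum_kA_{ik}\big[\log\{1+e^{f_{\theta,k}(X_i)}\}-\bar\delta_{ik}f_{\theta,k}(X_i)\big].$$

Up to a constant, $\ell_i/a$ is the negative log-likelihood plus $\eta$ times the guidance loss. With prior penalty $P$, the posterior of Anonymous (2027) is

$$\Pi(d\theta)\propto\exp\Big\{-a^{-1}\sum_i\ell_i(\theta)-P(\theta)\Big\}\mathbf 1_\Theta(\theta)\,d\theta. \tag{2}$$

### 3.2 Students, functionals and notation

The student depends on $\theta$ through a fixed number of linear indices. This structure includes linear hazard models and fixed-width tanh networks with growing input dimension, with all layers sampled. Appendix A.1 states the conditions.

We treat two kinds of functional. A *root-$n$ functional* has bounded derivatives; an example is the survival probability of a reference patient with bounded feature norm. The *new-patient functional* is $S_\theta(t_k\mid X_0)$, where $X_0$ is an independent copy of $X_1$. Its gradient typically has norm of order $\sqrt p$.

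Let $\theta_*$ minimize $M(\theta)=\mathbb E\{\ell_1(\theta)-\ell_1(0)\}$ over $\Theta$. With derivatives at $\theta_*$, define

$$s_i=-\nabla\ell_i,\quad H_i=\nabla^2\ell_i,\quad H=\mathbb EH_1,\quad J=\mathbb Es_1s_1^\top,\quad g=\nabla\phi,\quad u=H^{-1}g,\quad v=g^\top u.$$

Write $\bar s=n^{-1}\sum_is_i$. We use $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_\nu$ for $L^\nu$ norms. The two scales in our bounds are

$$\omega=\sqrt{p/n},\qquad \epsilon=a+\sup_{\nu\ge1}\nu^{-1/2}\Big\|\sum_kA_{1k}\big|\bar\delta_{1k}-\lambda_{\theta_*,k}(X_1)\big|\Big\|_\nu .$$

The residual level $\epsilon$ is at most $K+1$, and is of order $a$ under exact guidance. The notation $x\lesssim x'$ means $x\le Cx'+Ce^{-cn}$, with constants independent of $n$, $p$ and $\eta$. The exponential term is immaterial when $\log(1+\eta)=o(n)$.

## 4 BORROWING GAINS AND UNCERTAINTY IN GROWING DIMENSION

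Throughout this section $p\le c_0n$ and $\eta\ge0$ is arbitrary. Formal statements and proofs are in Appendix A.

### 4.1 General teacher guidance: center and spread

For a root-$n$ functional, Theorem 1 gives an explicit number $b$, with $|b|\le C\epsilon p$, such that

$$\bar\phi=\phi(\theta_*)+u^\top\bar s+\frac bn+R,\qquad \operatorname{sd}(R)\lesssim\omega\,\frac{\epsilon}{\sqrt n},\qquad|\mathbb ER|\lesssim\omega\,\frac{\epsilon p}{n}. \tag{3}$$

The mean and the fluctuation of $R$ are controlled separately. Thus the sandwich term $u^\top\bar s$ determines the sampling variance even when the bias far exceeds the standard error.

Let $\sigma^2=av/n$, and let $d_{\rm TV}$ be the total variation distance between the posterior law of $\phi$ and $N(\bar\phi,\sigma^2)$. The same theorem gives

$$\big\|\sqrt{V_{\rm post}}-\sigma\big\|_2+\|\sigma\,d_{\rm TV}\|_2\lesssim\omega\sqrt{a/n}. \tag{4}$$

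### 4.2 Exact guidance: variances and intervals

When both student and teacher are correct, Corollary 3 yields

$$\big|\sqrt{nV_{\rm samp}}-a\sqrt{v_\phi}\big|\lesssim a\omega,\qquad\big\|\sqrt{nV_{\rm post}}-\sqrt{av_\phi}\big\|_2\lesssim\sqrt a\,\omega. \tag{5}$$

The variance ratio $1+\eta$ therefore persists for all $p=o(n)$.

Coverage also depends on the bias, which has order $ap/n$. The adjusted interval $\bar\phi\pm z\sqrt{aV_{\rm post}}$ of Anonymous (2027), with $z$ a normal quantile, has width of order $a/\sqrt n$ and is valid when $p^2=o(n)$. The raw equal-tail credible interval has width of order $\sqrt{a/n}$ and is valid when $p^2=o\{n(1+\eta)\}$. Borrowing thus enlarges the dimension at which raw intervals can be trusted (Corollary 4).

### 4.3 Local mismatch: the corrected risk law

For mismatch amplitudes $h=O(\sqrt p)$, Corollary 3 gives coefficients $\beta_1,\beta_2=O(p)$, free of $\eta$ and $h$, such that

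$$\boxed{\;\left|\sqrt{n\,\mathrm{MSE}(\bar\phi)}-\sqrt{a^2v_\phi+\Big\{(1-a)hc_\phi+\frac{a\beta_1+a^2\beta_2}{\sqrt n}\Big\}^2}\,\right|\lesssim\omega\Big(a+|h|+\frac{ap}{\sqrt n}\Big).\;} \tag{6}$$

For fixed $p$ and $h$, this recovers the risk limit in (1) at rate $n^{-1/2}$, uniformly in $\eta$. The new term collects posterior skewness, nonlinearity of the estimating equation, prior shrinkage, and the dependence of later risk sets on earlier events. It shrinks with $a$ at the same rate as the standard error, so stronger borrowing does not make it negligible relative to that error.

For a new patient the standard error is typically $\sqrt p$ times larger, and no correction is needed:

$$\Big\|\sqrt{n\,\mathrm{MSE}(\bar\phi\mid X_0)}-\sqrt{\mathcal R_\phi(\eta)}\Big\|_2\lesssim\omega\,(a\sqrt p+|h|). \tag{7}$$

### 4.4 Removing the dimension bias

A local teacher provides a pilot fit that is almost free of outcome noise. Take $n$ even and split the cohort in half. On the first half, draw $\check\theta$ from (2) with $a$ replaced by $a'=(a/n)^2$. Let $\check H$ be $2a'/n$ times the Hessian of that negative log posterior at $\check\theta$. Put $\check u=\check H^{+}\nabla\phi(\check\theta)$, where $+$ denotes the pseudoinverse. Using the losses at the intended weight $\eta$, compute

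$$\phi(\check\theta)-\frac2n\sum_{i\in\text{second half}}\check u^\top\nabla\ell_i(\check\theta). \tag{8}$$

Exchange the halves, average the two values, and truncate to $[-1,2]$ to obtain $\widehat\phi$. Proposition 5 shows that $\widehat\phi$ has the risk $\mathcal R_\phi(\eta)$ to first order for every root-$n$ functional and all $p=o(n)$. Further truncation to $[0,1]$ can only reduce its error.

## 5 A LINEAR CONTROL WITH SHARP THRESHOLDS

Consider one interval without censoring, $X\sim N(0,I_{p-1})$, and $f_\theta(x)=\theta_1+x^\top\theta_{-1}$. The prior is $N(0,I_p)$, the true hazard is a constant $\lambda\in(0,1)$, and the teacher's logit is $\operatorname{logit}\lambda-h/\sqrt n$. For the reference patient $x=0$,

$$v_\phi=c_\phi=\lambda(1-\lambda),\qquad\beta_2=\tfrac12(1-2\lambda)(p-1),\qquad\beta_1=\beta_2+\operatorname{logit}\lambda. \tag{9}$$

Proposition 6 uses this model to match each sufficient condition with a failure under exact guidance.

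| Conclusion | Holds in general when | Can fail when |
|---|---|---|
| Posterior-variance formula | $p=o(n)$ | $p/n\to\gamma>0$ |
| Risk formula (1), new patient | $p=o(n)$ | $p/n\to\gamma>0$ |
| Risk formula (1), root-$n$ functional | $p^2=o(n)$ | $p^2\ne o(n)$ |
| Adjusted-interval coverage | $p^2=o(n)$ | $p^2/n\to\infty$ |
| Raw-interval coverage | $p=o(n)$ and $ap^2=o(n)$ | $ap^2/n\to\infty$ |

The correction also changes when borrowing helps. Under (1), every local teacher is beneficial at sufficiently small weights. In this model with $p\asymp\sqrt n$, there are local teachers for which every fixed positive weight increases the limiting risk.

## 6 DISCUSSION

Student dimension affects the center of the guided posterior well before it affects either variance. Agreement between predicted and observed variances therefore does not by itself validate the risk formula or the adjusted interval.

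The theory has limits. The weight is nonrandom, so selection from the same cohort is not covered. The student must be identifiable, which for a network means restricting to one copy of each symmetric solution. Growing widths, unbounded activations with growing input dimension, and $p>c_0n$ lie outside our conditions. The recentering guarantee requires a local teacher. We report no numerical experiments.

## REFERENCES

Anonymous. Learning and uncertainty in generalized Bayesian discrete-time survival distillation. Submitted to ICLR, 2027.

P. G. Bissiri, C. C. Holmes, and S. G. Walker. A general framework for updating belief distributions. *JRSS B*, 78:1103–1130, 2016.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22:366–389, 1976.

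L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

D. R. Cox and E. J. Snell. A general definition of residuals. *JRSS B*, 30:248–275, 1968.

F. Deng, L. Luo, D. Wang, Q. Li, L. Kong, and K. He. Discrete survival knowledge distillation for competing risks analysis. *ICML*, 2026.

N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 110:14557–14562, 2013.

Y. Jeon, Y. Huang, H. J. Kim, S. Halabi, and M.-O. Kim. External risk prediction informed Bayesian survival analysis. arXiv:2608.28887, 2026.

A. Katsevich. Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. *Information and Inference*, 14, 2025.

A. Katsevich and A. Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151, 2026.

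L. Lei, P. J. Bickel, and N. El Karoui. Asymptotics for high dimensional regression M-estimates: Fixed design results. *Probability Theory and Related Fields*, 172:983–1079, 2018.

L. Lin, F. Su, W. Mou, P. Ding, and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

D. V. Lindley. Approximate Bayesian methods. *Trabajos de Estadística y de Investigación Operativa*, 31:223–245, 1980.

C. Ma, K. Wang, Y. Chi, and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 20:451–632, 2020.

A. K. Menon, A. S. Rawat, S. Reddi, S. Kim, and S. Kumar. A statistical perspective on distillation. *ICML*, 2021.

J. W. Miller. Asymptotic normality, concentration, and coverage of generalized posteriors. *JMLR*, 22(168):1–53, 2021.

R. Nickl and S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *Journal of the European Mathematical Society*, 26:1031–1112, 2024.

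S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16:356–366, 1988.

P. Rosa. Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939, 2026.

M. Sáenz and P. Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091, 2026.

A. Schick. On asymptotically efficient estimation in semiparametric models. *Annals of Statistics*, 14:1139–1151, 1986.

## A THEORETICAL STATEMENTS AND PROOFS

### A.1 Conditions

Fix $K$, an integer $m$ and $L\ge1$. Constants, including $c_0>0$, depend only on these and on the order of any moment being bounded. Everything else may vary with $n$.

**(A1) Student.** We have $f_{\theta,k}(x)=F_k\{x,Z(x)^\top\theta\}$ with $Z(x)\in\mathbb R^{p\times m}$. Each $F_k(x,\cdot)$ is $C^4$ on $\mathbb R^m$, with derivatives of orders one to four bounded by $L$. For every unit vector $w$, $\mathbb E\exp\{|Z(X_1)^\top w|^2/L^2\}\le2$.

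**(A2) Identifiability.** We have $\nabla M(\theta_*)=0$ and $H\succeq I/L$, and $\Theta$ contains the ball of radius $1/L$ about $\theta_*$. In addition, one of the following holds:

- (a) each $F_k(x,\cdot)$ is affine and $P$ is convex;
- (b) for all $\theta\in\Theta$, $|\theta-\theta_*|\le L$ and $M(\theta)-M(\theta_*)\ge|\theta-\theta_*|^2/(2L)$.

**(A3) Prior.** The penalty $P$ is $C^3$ on $\mathbb R^p$, and $|\nabla P(\theta_*)|$, $\sup|\nabla^2P|$ and $\sup|\nabla^3P|$ are at most $Lp$.

**(A4) Root-$n$ functional.** The map $\phi:\mathbb R^p\to[0,1]$ is $C^3$, with derivatives of orders one to three bounded by $L$.

For a tanh network with bounded later-layer weights, the indices in (A1) are those weights and the first-layer preactivations. For fixed $p$, the choice $Z=I_p$ covers any smooth student with bounded covariates and parameters. In both cases $F_k$ is cut off smoothly outside the relevant range. Condition (A3) allows the prior $N(0,I/p)$ when $|\theta_*|$ is bounded, so the prior need not be negligible.

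### A.2 Expansion under general guidance

With derivatives at $\theta_*$, put $Q=\nabla^2\phi-\nabla^3M[u,\cdot,\cdot]$ and

$$b(\tau)=\tfrac12\operatorname{tr}\{Q(H^{-1}JH^{-1}+\tau H^{-1})\}-u^\top\mathbb E(H_1H^{-1}s_1)-a\,u^\top\nabla P. \tag{10}$$

**Theorem 1 (Root-$n$ functionals).** *Assume (A1)–(A4), $p\le c_0n$ and $\eta\ge0$. Then (3) holds with $b=b(a)$, and (4) holds. Equation (3) also holds for $\phi$ evaluated at the posterior mode, with $b=b(0)$. In both cases $|b|\le C\epsilon p$.*

If there is no unique mode, the mode estimate may be given any value in $[0,1]$.

**Theorem 2 (New patients).** *Assume (A1)–(A3), $p\le c_0n$ and $\eta\ge0$, and let $\phi(\theta)=S_\theta(t_k\mid X_0)$. With norms taken over the cohort and $X_0$,*

$$\|\bar\phi-\phi(\theta_*)-u^\top\bar s\|_2\lesssim\epsilon\omega^2,\qquad\big\|\sqrt{V_{\rm post}}-\sigma\big\|_2+\|\sigma\,d_{\rm TV}\|_2\lesssim\sqrt a\,\omega^2.$$

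### A.3 Local teachers, risk and coverage

The *local setting* consists of three assumptions.

1. Given $X_i$, earlier follow-up and $A_{ik}=1$, the indicator $\delta_{ik}$ is Bernoulli with mean $\lambda_{\theta_0,k}(X_i)$.
2. Conditions (A1)–(A3) hold at $\eta=0$ with $\theta_*=\theta_0$.
3. The teacher has logits $f_{\theta_0,k}+hd_k/\sqrt n$, with $\sup|d_k|\le L$ and $|h|\le L\sqrt p$.

An index $0$ marks quantities at $\eta=0$. Put $\phi_0=\phi(\theta_0)$, $v_\phi=g_0^\top u_0$, $N_n=\sqrt n\,u_0^\top\bar s^{\,0}$ and $\rho=|h|/\sqrt n$. With $\lambda_k$, $d_k$ and $\nabla f_k$ evaluated at $(\theta_0,X_1)$, define

$$\mathcal I=\sum_kA_{1k}\lambda_k(1-\lambda_k)\nabla f_k\nabla f_k^\top,\qquad c_\phi=u_0^\top\mathbb E\sum_kA_{1k}\lambda_k(1-\lambda_k)d_k\nabla f_k,$$

$$\begin{aligned}\beta_1&=\tfrac12\operatorname{tr}(Q_0H_0^{-1})-u_0^\top\mathbb E(\mathcal IH_0^{-1}s_1^0)-u_0^\top\nabla P(\theta_0),\\ \beta_2&=\tfrac12\operatorname{tr}(Q_0H_0^{-1})-u_0^\top\mathbb E\{(H_1^0-\mathcal I)H_0^{-1}s_1^0\}.\end{aligned}$$

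**Corollary 3 (Risk law).** *In the local setting, let $p\le c_0n$ and $\eta\ge0$. Under (A4),*

$$\sqrt n(\bar\phi-\phi_0)=aN_n+(1-a)hc_\phi+\frac{a\beta_1+a^2\beta_2}{\sqrt n}+R', \tag{11}$$

*where $\operatorname{sd}(R')\lesssim a\omega+\rho$ and $|\mathbb ER'|\lesssim\omega(|h|+ap/\sqrt n)$. Equation (6) holds, and so does (5) with $\rho$ added to its first bound. For the new-patient functional, (7) holds.*

**Corollary 4 (Coverage).** *In the local setting, let $h=0$, $p=o(n)$ and $\log(1+\eta)=o(n)$.*

*(a) Assume (A4) and $v_\phi\ge1/L$. If $p^2=o(n)$, the coverage of the adjusted interval tends to the nominal level. If $ap^2=o(n)$, the coverage of the raw interval is asymptotically at least nominal.*

*(b) For the new-patient functional with $p/v_\phi=O_p(1)$, the coverage of the adjusted interval tends to the nominal level.*

**Proposition 5 (Recentering).** *In the local setting with (A4), $p\le c_0n$ and $\eta\ge0$,*

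$$\big\|\sqrt n(\widehat\phi-\phi_0)-aN_n-(1-a)hc_\phi\big\|_2\lesssim\omega(a+|h|).$$

*The same bound therefore holds for $\big|\{n\,\mathrm{MSE}(\widehat\phi)\}^{1/2}-\mathcal R_\phi(\eta)^{1/2}\big|$.*

### A.4 Sharpness

**Proposition 6.** *Consider the model of Section 5 with $\log(1+\eta)=o(n)$. Parts (a)–(c) concern the patient $x=0$.*

*(a) If $h=0$, $\lambda\ne1/2$ and $p=o(n)$, then*

$$\frac{n\,\mathrm{MSE}(\bar\phi)}{\mathcal R_\phi(\eta)}=\{1+o(1)\}\Big\{1+\frac{(1+a)^2(1-2\lambda)^2}{4v_\phi}\,\frac{p^2}n\Big\}.$$

*Coverage tends to zero for the adjusted interval if $p^2/n\to\infty$, and for the raw interval if $ap^2/n\to\infty$.*

*(b) Suppose $(1-2\lambda)p/(2\sqrt n)\to\beta\in(0,\infty)$, and fix $h$ with $hv_\phi>3\beta+v_\phi/(2\beta)$. Then $\lim n\,\mathrm{MSE}(\bar\phi)$ is strictly larger at every fixed $\eta>0$ than at $\eta=0$.*

*(c) If $h=0$, $\lambda=1/2$ and $p/n\to\gamma\in(0,c_0)$, then $\liminf n\,\mathbb EV_{\rm post}/(av_\phi)\ge1+\gamma$.*

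*(d) In the setting of (c), if $\eta\to\infty$, the new-patient functional satisfies $n\,\mathbb E(\bar\phi-\phi_0)^2/\mathbb E\mathcal R_\phi(\eta)\to1/(1-\gamma)$.*

### A.5 Auxiliary lemmas

We first replace the posterior by a strongly log-concave law. We then couple this law with its leave-one-patient-out versions and compute each patient's influence.

Write $Y=\mathcal O(x)$ if $\|Y\|_\nu\lesssim x$ for every finite $\nu$, uniformly in patient indices and time. All bounds below are at most polynomial in $n$. By Hölder's and Minkowski's inequalities they can be multiplied and averaged. For variables with polynomially bounded moments, events of probability $Ce^{-cn}$ can be discarded.

Put $Z_i=Z(X_i)$ and write $\ell_i(\theta_*+y)=\psi_i(Z_i^\top y)$. By (A1), the derivatives of $\psi_i$ of orders one to four are bounded by a constant $C_0$. Those of $M$ are also bounded. With $e_i=-\nabla\psi_i(0)$, we have $s_i=Z_ie_i$ and

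$$e_i=\mathcal O(\epsilon),\qquad Z_i=\mathcal O(\sqrt p),\qquad\bar s=\mathcal O(\epsilon\omega).$$

The last bound is the Marcinkiewicz–Zygmund inequality applied to each coordinate. Conditioning and (A1) give

$$Y=\mathcal O(x)\text{ and }Y\text{ independent of patient }i\quad\Longrightarrow\quad Z_i^\top Y=\mathcal O(x). \tag{12}$$

Let $M_n(y)=n^{-1}\sum_j\psi_j(Z_j^\top y)$ and $\mathcal E(y)=M_n(y)+aP(\theta_*+y)/n$. The posterior density of $y=\theta-\theta_*$ is proportional to $e^{-n\mathcal E/a}$ on $\Theta-\theta_*$. Put $\kappa=1/(4L)$.

**Lemma 7 (Localization).** *There are a constant $r_0>0$ and a deterministic convex function $W$, zero on $\{|y|\le r_0\}$ and with bounded second and third derivatives, for which the following holds. Put $U=\mathcal E+W$ and $U^i(y)=U(y)-\psi_i(Z_i^\top y)/n$. On an event $G$, symmetric in the patients and with $\Pr(G^c)\le Ce^{-cn}$:*

*(i) $|n^{-1}\sum_jZ_jZ_j^\top|\le C$, $\max_jC_0|Z_j|^2/n\le\kappa/2$, and the Hessians of $U$ and every $U^i$ are at least $\kappa I$ everywhere.*

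*(ii) The posterior of $y$ and $\Pi^\circ\propto e^{-nU/a}$ have the same unique mode. Each gives mass at most $Ce^{-cn}$ to $\{|y|\ge r_0\}$, and their total variation distance is at most $Ce^{-cn}$.*

*Proof.* For a set $\mathcal S$ of patients and a unit vector $w$, Markov's inequality gives

$$\Pr\Big(\sum_{j\in\mathcal S}|Z_j^\top w|^2>L^2x\Big)\le2^{|\mathcal S|}e^{-x}.$$

Take a union bound over a $1/4$-net of the sphere of size $9^p$, and over all sets of size $\lceil\alpha n\rceil$. For fixed $\alpha\in(0,1/2)$ and $p\le\alpha n$, outside an exponentially small event,

$$\Big|\frac1n\sum_jZ_jZ_j^\top\Big|\le C_1,\qquad\max_{|\mathcal S|\le\alpha n}\Big|\frac1n\sum_{j\in\mathcal S}Z_jZ_j^\top\Big|\le C_1\alpha\log(e/\alpha), \tag{13}$$

where $C_1$ does not depend on $\alpha$. Bernstein's inequality on the same net gives, with probability at least $1-2e^{-x}$,

$$|\nabla^2M_n(0)-H|\le C\big\{\sqrt{(p+x)/n}+(p+x)/n\big\}. \tag{14}$$

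Choose $r_0\le1/L$ with $4C_1r_0^2\le\alpha^3$. For $|y|\le2r_0$, at most $\alpha n$ patients then have $|Z_j^\top y|>\alpha$. Treating these patients separately yields

$$|\nabla^2M_n(y)-\nabla^2M_n(0)|\le C_0C_1\{\alpha+2\alpha\log(e/\alpha)\}.$$

Choose $\alpha$, and then $c_0$, so small that each of the following is at most $\kappa/2$ outside an exponentially small event: this difference, the left side of (14), $\max_jC_0|Z_j|^2/n$, and $a|\nabla^2P|/n$. Since $H\succeq4\kappa I$, the Hessians of $\mathcal E$ and its deleted versions are at least $\kappa I$ on $\{|y|\le2r_0\}$. By (13) they are at least $-C_2I$ everywhere.

Set $W(y)=\chi(|y|)$, with $\chi(0)=\chi'(0)=0$. Take $\chi''$ smooth and nondecreasing, zero on $[0,r_0]$, and equal to $4(C_2+\kappa)$ beyond $3r_0/2$. The eigenvalues of $\nabla^2W$ are $\chi''(|y|)$ and $\chi'(|y|)/|y|$. Both are at least $C_2+\kappa$ for $|y|\ge2r_0$. This proves (i).

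For (ii), Hoeffding's inequality for sub-Gaussian variables on the net gives $|\nabla U(0)|\le\kappa r_0/4$ outside an exponentially small event, after reducing $c_0$. Strong convexity then implies

$$U(y)-U(0)\ge\kappa r_0|y|/4\qquad(|y|\ge r_0). \tag{15}$$

The same bound holds for $\mathcal E$ on $\Theta-\theta_*$. Under (A2)(a), it extends from $|y|=r_0$ by convexity.

Under (A2)(b), both $M_n$ and $M$ are $C$-Lipschitz. Hoeffding's inequality on a net of $\{|y|\le L\}$ of size $C^p$ puts $M_n(y)-M_n(0)$ within $r_0^2/(8L)$ of its mean, uniformly, outside an exponentially small event. The prior term varies by at most $C\omega^2\le r_0^2/(8L)$. Hence $\mathcal E(y)-\mathcal E(0)\ge\kappa|y|^2$ for $|y|\ge r_0$, which suffices.

On a ball of constant radius $r_1\le r_0$ we have $\mathcal E-\mathcal E(0)\le\kappa r_0^2/8$. Comparing shells with this ball bounds the mass of $\{|y|\ge r_0\}$, under either law, by

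$$\sum_{j\ge1}\{(j+1)r_0/r_1\}^p\exp\{-n\kappa r_0^2(2j-1)/(8a)\}\le Ce^{-cn}$$

for small $c_0$. The two densities are proportional on $\{|y|<r_0\}$, which proves (ii). ∎

**The coupling.** Let $G_i\supset G$ be the event that the bounds in Lemma 7(i) hold for $U^i$ and the patients $j\ne i$. It does not depend on patient $i$. Take $\tau=a$ for the posterior and $\tau=0$ for its mode. With one two-sided Brownian motion $\mathbb B$, independent of the data, consider the stationary solutions of

$$d\xi=-\nabla U(\xi)\,dt+\sqrt{2\tau/n}\,d\mathbb B,\qquad d\xi^i=-\nabla U^i(\xi^i)\,dt+\sqrt{2\tau/n}\,d\mathbb B$$

on $G$ and $G_i$ respectively. Set them to zero off these events.

The drifts are Lipschitz, and two solutions of the same equation contract at rate $\kappa$. Stationary solutions are therefore obtained by sending the starting time to $-\infty$, and they are jointly stationary given the data. For $\tau=a$, $\xi_t$ has law $\Pi^\circ$. For $\tau=0$, it is the minimizer of $U$. Define $\xi^\circ$ in the same way with drift $-H\xi^\circ$. It has law $N(0,\tau H^{-1}/n)$ and is independent of the data.

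Write $\langle\cdot\rangle$ for expectation over $\mathbb B$. Identities below hold on $G$. Objects built without patient $i$ are defined on $G_i$ and set to zero elsewhere, so that (12) applies to them.

We use two further facts. First, let $y_t$ be stationary with $\dot y_t=-A_ty_t+q_t$ and $A_t\succeq\kappa I$. Variation of constants gives

$$y_t=\int_{-\infty}^t\Phi_{t,t'}q_{t'}\,dt',\qquad|\Phi_{t,t'}|\le e^{-\kappa(t-t')}, \tag{16}$$

where $\Phi$ is the propagator of $-A$. The boundary term vanishes by stationarity. Thus $q=\mathcal O(x)$ implies $y=\mathcal O(x)$. A difference of gradients of $U$ or $U^i$ equals an averaged Hessian times the difference of arguments, so it fits this form.

Second, put $[w]=|w|+(n^{-1}\sum_j|Z_j^\top w|^4)^{1/4}$. By (13), $|n^{-1}\sum_jZ_jq_j|\le C(n^{-1}\sum_j|q_j|^2)^{1/2}$ for any $q_j\in\mathbb R^m$. Bounded third derivatives and Cauchy–Schwarz then give

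$$|\{\nabla^2U(y+y')-\nabla^2U(y)\}w|\le C[y'][w]. \tag{17}$$

In particular, the first-order Taylor remainder of $\nabla U$ is at most $C[y']^2$. The same holds for $U^i$ with $[w]_i$, which omits $j=i$.

Put $\widehat H=\nabla^2U(0)$ and $\widehat H^i=\nabla^2U^i(0)$. By (14), both equal $H+\mathcal O(\omega)$. Finally, let $D=\xi-\xi^i$ and $\zeta=\sqrt\epsilon\,\omega$.

**Lemma 8 (Size of the coupled processes).**

*(i) $\xi$ and $\xi^i$ are $\mathcal O\{(\epsilon+\sqrt\tau)\omega\}=\mathcal O(\zeta)$, and $D=\mathcal O(\sqrt{\epsilon p}/n)$.*

*(ii) $Z_j^\top\xi$ and $Z_j^\top\xi^i$ are $\mathcal O(\zeta)$ for all $i,j$. Hence $[\xi]$ and $[\xi^i]_i$ are $\mathcal O(\zeta)$.*

*(iii) $\langle\xi\rangle$ and $\langle\xi^i\rangle$ are $\mathcal O(\epsilon\omega)$, and $\langle\xi\rangle=H^{-1}\bar s+\mathcal O(\epsilon\omega^2)$.*

*(iv) Both $\xi$ and $\xi^i$ equal $H^{-1}\bar s+\xi^\circ+\mathcal O(\zeta\omega)$.*

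*Proof.* (i) The minimizer $\hat y$ of $U$ satisfies $|\hat y|\le|\nabla U(0)|/\kappa=\mathcal O(\epsilon\omega)$. For even $\nu$, integration by parts and strong convexity give

$$\kappa\langle|\xi-\hat y|^\nu\rangle\le(\tau/n)(p+\nu-2)\langle|\xi-\hat y|^{\nu-2}\rangle.$$

This bounds $\xi$, and the same argument bounds $\xi^i$. By (12), $Z_i^\top\xi^i=\mathcal O(\zeta)$, so $\nabla\psi_i(Z_i^\top\xi^i)=\mathcal O(\epsilon+\zeta)=\mathcal O(\sqrt\epsilon)$. Now apply (16) to

$$\dot D=-\{\nabla U(\xi)-\nabla U(\xi^i)\}-n^{-1}Z_i\nabla\psi_i(Z_i^\top\xi^i).$$

(ii) For every $j$, $|Z_j||D|=\mathcal O(\zeta\omega)$. Taking $j=i$ shows that $Z_i^\top\xi=\mathcal O(\zeta)$ for every $i$. Then $Z_j^\top\xi^i=Z_j^\top\xi-Z_j^\top D=\mathcal O(\zeta)$.

(iii) By (17), (ii) and (A3),

$$\nabla U(\xi)=-\bar s+\widehat H\xi+\mathcal O(\epsilon\omega^2). \tag{18}$$

Since $\langle\nabla U(\xi)\rangle=0$, we obtain $\langle\xi\rangle=\widehat H^{-1}\bar s+\mathcal O(\epsilon\omega^2)$. Replacing $\widehat H$ by $H$ costs $\mathcal O(\epsilon\omega^2)$. The argument bounding $\langle\xi^i\rangle$ is the same.

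(iv) The process $y=\xi-H^{-1}\bar s-\xi^\circ$ satisfies $\dot y=-Hy-\{\nabla U(\xi)+\bar s-H\xi\}$. By (18), the term in braces is $\mathcal O(\zeta\omega)$. Apply (16), and use (i) for $\xi^i$. ∎

The Euclidean bound on $D$ is too large for a variance calculation. The next lemma gains a factor $\sqrt p$ in any fixed direction, and a factor $\sqrt\epsilon$ from posterior averaging. From here on, $\phi(\xi)$ abbreviates $\phi(\theta_*+\xi)$.

**Lemma 9 (Influence of one patient).** *For every deterministic unit vector $w$, and every $\phi$ satisfying (A4),*

$$w^\top\langle D\rangle=\frac{w^\top H^{-1}s_i}n+\mathcal O\Big(\frac{\epsilon\omega}n\Big),\qquad\langle\phi(\xi)-\phi(\xi^i)\rangle=\frac{u^\top s_i}n+\mathcal O\Big(\frac{\epsilon\omega}n\Big).$$

*Proof. Step 1: linear response.* Put $q=-\nabla\psi_i(Z_i^\top\xi)=\mathcal O(\sqrt\epsilon)$, so that

$$\dot D=-\{\nabla U^i(\xi^i+D)-\nabla U^i(\xi^i)\}+n^{-1}Z_iq.$$

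Let $\Phi^i$ be the propagator of $-\nabla^2U^i(\xi^i_t)$. It does not depend on patient $i$. Define $\widetilde D_t=n^{-1}\int_{-\infty}^t\Phi^i_{t,t'}Z_iq_{t'}\,dt'$, which is $\mathcal O(\sqrt{\epsilon p}/n)$.

Let $Y=\mathcal O(x)$ be any function of $\mathbb B$ and the other patients. Applying (12) to $(\Phi^i_{t,t'})^\top Y$ inside the integral gives

$$Y^\top\widetilde D=\mathcal O(x\sqrt\epsilon/n). \tag{19}$$

Taking for $Y$ the columns of $Z_j$, $j\ne i$, shows that $[\widetilde D]_i=\mathcal O(\sqrt{\epsilon p}/n)$. The derivative of $D-\widetilde D$ is

$$-\{\nabla U^i(\xi^i+D)-\nabla U^i(\xi^i+\widetilde D)\}-\{\nabla U^i(\xi^i+\widetilde D)-\nabla U^i(\xi^i)-\nabla^2U^i(\xi^i)\widetilde D\}.$$

By (17), the second term is at most $C[\widetilde D]_i^2$. Hence (16) gives

$$D-\widetilde D=\mathcal O(\epsilon\omega^2/n). \tag{20}$$

*Step 2: posterior averaging.* Put $w'=(\widehat H^i)^{-1}w$. We claim that $[w']_i=\mathcal O(1)$. For $j\ne i$, the matrix $\widehat H^{ij}=\widehat H^i-H_j/n$ is at least $\kappa I/2$ on $G_i$. The vector $w''=(\widehat H^{ij})^{-1}w\,\mathbf 1\{\widehat H^{ij}\succeq\kappa I/2\}$ is bounded and independent of patient $j$. On $G_i$,

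$$w'=w''-n^{-1}(\widehat H^i)^{-1}Z_j\nabla^2\psi_j(0)Z_j^\top w''.$$

Thus $|Z_j^\top w'|\le\tfrac32|Z_j^\top w''|=\mathcal O(1)$, which proves the claim.

By (17), $Y=\{\nabla^2U^i(\xi^i)-\widehat H^i\}w'$ is $\mathcal O(\zeta)$, and it does not depend on patient $i$. Stationarity of $\widetilde D$ gives $\langle\nabla^2U^i(\xi^i)\widetilde D\rangle=Z_i\langle q\rangle/n$. Therefore

$$w^\top\langle\widetilde D\rangle=n^{-1}w'^\top Z_i\langle q\rangle-\langle Y^\top\widetilde D\rangle.$$

Put $E=\langle D\rangle-n^{-1}(\widehat H^i)^{-1}Z_i\langle q\rangle$. Since $\zeta\sqrt\epsilon=\epsilon\omega$, (19) and (20) give $w^\top E=\mathcal O(\epsilon\omega/n)$. Summing squares over a basis gives $E=\mathcal O(\sqrt p\,\epsilon\omega/n)$, so $Z_i^\top E=\mathcal O(\epsilon\omega^3)$.

*Step 3: the averaged residual.* Taylor's formula gives

$$\langle q\rangle=e_i-\nabla^2\psi_i(0)Z_i^\top\langle\xi^i+D\rangle+\mathcal O(\zeta^2).$$

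By (12) and Lemma 8(iii), $Z_i^\top\langle\xi^i\rangle=\mathcal O(\epsilon\omega)$. Substituting the expression for $\langle D\rangle$ yields

$$(I+\Gamma)\langle q\rangle=e_i+\mathcal O(\epsilon\omega),\qquad\Gamma=n^{-1}\nabla^2\psi_i(0)Z_i^\top(\widehat H^i)^{-1}Z_i.$$

On $G$ we have $|\Gamma|\le1/2$, and $\Gamma=\mathcal O(\omega^2)$. Hence $\langle q\rangle=e_i+\mathcal O(\epsilon\omega)$. Also $Z_i^\top(w'-H^{-1}w)=\mathcal O(\omega)$ by (12). With Step 2, this proves the first assertion.

For the second, write

$$\phi(\xi)-\phi(\xi^i)=g^\top D+\{\nabla\phi(\xi^i)-g\}^\top D+O(|D|^2).$$

The middle term is $\mathcal O(\epsilon\omega/n)$ by (19) and (20). The last is $\mathcal O(\epsilon\omega^2/n)$. ∎

### A.6 Proofs of the main statements

*Proof of Theorem 1.* Since $\phi$ is bounded, Lemma 7 lets us replace the estimator by $\langle\phi(\xi)\rangle$ at an exponentially small cost. The bound on $b$ follows from $|Q|\le C$, $|J|\le C\epsilon^2$, (A3), and $|u^\top H_1H^{-1}s_1|\le C|Z_1^\top u||Z_1|^2|e_1|$.

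*Sampling fluctuation.* The Efron–Stein inequality states that $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$ whenever $Y_i$ does not depend on observation $i$ (Boucheron et al., 2013, Theorem 3.1). Take

$$Y=\langle\phi(\xi)\rangle-u^\top\bar s,\qquad Y_i=\langle\phi(\xi^i)\rangle-n^{-1}\sum_{j\ne i}u^\top s_j.$$

Lemma 9 gives $\operatorname{Var}Y\lesssim\epsilon^2\omega^2/n$, which is the bound on $\operatorname{sd}(R)$.

*Bias.* The gradient of $W$ vanishes near zero and grows linearly, so $|\nabla W(y)|\le C|y|^3$. Take expectations in $u^\top\langle\nabla U(\xi)\rangle=0$ and use exchangeability:

$$0=\mathbb E\,u^\top Z_1\nabla\psi_1(Z_1^\top\xi)+\frac an\,u^\top\nabla P(\theta_*)+\mathcal O(\epsilon\omega^3). \tag{21}$$

Take $i=1$. Since $Z_1^\top D=\mathcal O(\zeta\omega)$, Lemma 8(ii) gives

$$\nabla\psi_1(Z_1^\top\xi)=\nabla\psi_1(Z_1^\top\xi^1)+\nabla^2\psi_1(0)Z_1^\top D+\mathcal O(\epsilon\omega^3).$$

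By independence, the first term on the right contributes to (21)

$$\mathbb E\,u^\top\nabla M(\theta_*+\xi^1)=g^\top\mathbb E\xi^1+\tfrac12\mathbb E\nabla^3M[u,\xi^1,\xi^1]+\mathcal O(\zeta^3).$$

Lemma 9, applied to each coordinate, gives $Z_1^\top\langle D\rangle=n^{-1}Z_1^\top H^{-1}s_1+\mathcal O(\epsilon\omega^3)$. The second term therefore contributes $n^{-1}u^\top\mathbb E(H_1H^{-1}s_1)+\mathcal O(\epsilon\omega^3)$.

Since $\mathbb Es_1=0$ and $1/n\le\omega^2$, Lemma 9 also gives $g^\top\mathbb E\xi^1=g^\top\mathbb E\xi+\mathcal O(\epsilon\omega^3)$. By Lemma 8(iv), for any deterministic matrix $A$ of bounded norm,

$$\mathbb E\,\xi^\top A\xi=n^{-1}\operatorname{tr}\{A(H^{-1}JH^{-1}+\tau H^{-1})\}+\mathcal O(\epsilon\omega^3),$$

and likewise for $\xi^1$. Solve (21) for $g^\top\mathbb E\xi$ and substitute into

$$\mathbb E\phi(\xi)=\phi(\theta_*)+g^\top\mathbb E\xi+\tfrac12\mathbb E\,\xi^\top\nabla^2\phi(\theta_*)\xi+\mathcal O(\zeta^3).$$

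The result is $\phi(\theta_*)+b(\tau)/n+\mathcal O(\epsilon\omega^3)$. This proves (3) for both the mean and the mode.

*Posterior spread.* Let $\tau=a$, and define

$$Y=\sqrt{n/a}\,\{\phi(\xi)-\langle\phi(\xi)\rangle\},\qquad T=\sqrt{n/a}\;u^\top\nabla U(\xi),$$

$$\Xi^2=\big\langle|\nabla\phi(\xi)-g|^2+|\{\nabla^2U(\xi)-H\}u|^2\big\rangle.$$

By (14), (17) and Lemma 8, $\Xi=\mathcal O(\omega)$. Since $\nabla^2U\succeq\kappa I$, the inequality of Brascamp & Lieb (1976) gives $\operatorname{Var}_{\Pi^\circ}F\le a(n\kappa)^{-1}\langle|\nabla F|^2\rangle$ for smooth $F$. Hence $\langle(Y-T)^2\rangle\le C\Xi^2$.

Integration by parts gives $\langle T^2\rangle=\langle u^\top\nabla^2U(\xi)u\rangle=v+O(\sqrt v\,\Xi)$, where we use $|u|\le C\sqrt v$. It follows that $|\langle Y^2\rangle^{1/2}-\sqrt v|\le C\Xi$.

The total variation bound is trivial if $v=0$, so let $v>0$. For continuous $\varphi:\mathbb R\to[0,1]$, Stein's equation

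$$vF'(x)-xF(x)=\varphi(x)-\int\varphi\,dN(0,v)$$

has a $C^1$ solution with $|F|\le\sqrt{\pi/(2v)}$ and $|F'|\le2/v$ (Chen et al., 2011, Lemma 2.4). Integration by parts gives $\langle TF(Y)\rangle=\langle u^\top\nabla\phi(\xi)F'(Y)\rangle$. Therefore

$$|\langle vF'(Y)-YF(Y)\rangle|\le C\Xi/\sqrt v.$$

This bounds the total variation distance between the law of $Y$ and $N(0,v)$. On $G$, passing from $\Pi^\circ$ to $\Pi$ changes the law, mean and variance of $\phi$ by at most $Ce^{-cn}$. This proves (4). ∎

*Proof of Theorem 2.* Write $\phi(\theta_*+y)=\Psi(Z_0^\top y)$, where $Z_0=Z(X_0)$ and $\Psi$ has bounded first and second derivatives. By (12) and Lemma 8,

$$\langle\phi(\xi)\rangle-\phi(\theta_*)-u^\top\bar s=\nabla\Psi(0)^\top Z_0^\top\{\langle\xi\rangle-H^{-1}\bar s\}+O(\langle|Z_0^\top\xi|^2\rangle)=\mathcal O(\epsilon\omega^2).$$

Also $|\nabla\phi(\xi)-g|\le C|Z_0||Z_0^\top\xi|$ and $[u]=\mathcal O(\sqrt p)$, so $\Xi=\mathcal O(\sqrt p\,\omega)$. The posterior-spread argument above applies conditionally on $X_0$ and gives the second bound. ∎

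*Proof of Corollary 3.* Note that $\rho\le L\omega$ and $\sqrt p\,\rho=|h|\omega$. The population losses satisfy

$$\nabla(M-M_0)(\theta)=-(1-a)\,\mathbb E\sum_kA_{1k}(\widetilde\lambda_k-\lambda_{\theta_0,k})(X_1)\,\nabla f_{\theta,k}(X_1).$$

Thus the derivatives of $M-M_0$ of orders one to four are $O(\rho)$. For small $c_0$, $M$ is strongly convex on a ball of constant radius about $\theta_0$, and it has a stationary point $\theta_*$ within $C\rho$ of $\theta_0$. In case (A2)(b), quadratic growth holds inside that ball by strong convexity. It holds outside because the perturbation varies by $O(\rho)$ on $\Theta$. Hence (A1)–(A3) hold for every $\eta$, with a larger $L$.

Expanding $\nabla M(\theta_*)=0$ gives

$$\phi(\theta_*)-\phi_0=(1-a)hc_\phi/\sqrt n+O(\rho^2). \tag{22}$$

The decomposition

$$\bar\delta-\lambda_{\theta_*}=a(\delta-\lambda_{\theta_0})+(1-a)(\widetilde\lambda-\lambda_{\theta_0})+(\lambda_{\theta_0}-\lambda_{\theta_*})$$

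shows that $\epsilon\le C(a+\rho)$ and $e_i=ae_i^0+\mathcal O(\rho)$. Also $|u-u_0|\le C\rho$. Both scores are centered, so

$$\sqrt n\,u^\top\bar s=aN_n+\mathcal O(\rho). \tag{23}$$

The interval contributions to $s_1^0$ are martingale differences. Hence $\operatorname{Var}s_1^0=\mathbb E\mathcal I=H_0$ and $\operatorname{Var}N_n=v_\phi$.

At $h=0$ we have $\theta_*=\theta_0$, $s_1=as_1^0$, $J=a^2H_0$ and $H_1=\mathcal I+a(H_1^0-\mathcal I)$. Equation (10) then gives $b(a)=a\beta_1+a^2\beta_2$. For general $h$, the quantities $Q,H,J,u$ change by $O(\rho)$, the variables $e_1$ and $\nabla^2\psi_1(0)$ by $\mathcal O(\rho)$, and $\nabla P$ by $O(p\rho)$. Thus $b(a)$ changes by $\mathcal O(p\rho)$.

Inserting these estimates in (3) proves (11). The triangle inequality in $L^2$ gives (6) and the sampling-variance bound. The posterior-variance bound follows from (4) and $|\sqrt v-\sqrt{v_\phi}|\le C\rho$.

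For a new patient, (12) gives (22) with error $\mathcal O(\rho^2)$. It also gives $u-u_0=\mathcal O(\sqrt p\,\rho)$, so the error in (23) becomes $\mathcal O(\sqrt p\,\rho)$. Theorem 2 yields

$$\big\|\sqrt n(\bar\phi-\phi_0)-aN_n-(1-a)hc_\phi\big\|_2\lesssim\omega(a\sqrt p+|h|). \tag{24}$$

The triangle inequality conditional on $X_0$ gives (7). ∎

*Proof of Corollary 4.* Since $\|u_0^\top s_1^0\|_3\le C\sqrt{v_\phi}$, the Berry–Esseen theorem gives $N_n/\sqrt{v_\phi}\Rightarrow N(0,1)$. The same argument applies conditionally on $X_0$.

In (a), (4) gives $nV_{\rm post}/(av_\phi)\to1$ in probability. It also places the raw endpoints at $\bar\phi\pm\{z+o_p(1)\}\sqrt{av_\phi/n}$. By (11),

$$\frac{\sqrt n(\bar\phi-\phi_0)}{a\sqrt{v_\phi}}=\frac{N_n}{\sqrt{v_\phi}}+O\Big(\frac p{\sqrt n}\Big)+o_p(1).$$

This proves the claim for the adjusted interval. Multiplying by $\sqrt a\le1$ proves the claim for the raw interval. Part (b) follows in the same way from (24) and Theorem 2. ∎

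*Proof of Proposition 5.* Apply Lemmas 7 and 8 to the first half with $a'$ in place of $a$, reducing $c_0$ if necessary. The pilot's population center and Hessian are within $C\rho$ of $\theta_*$ and $H$. Its residual level is at most $C(a'+\rho)$.

By maximal coupling, there is an event of probability at least $1-Ce^{-cn}$, independent of the second half, on which the pilot's event $G$ holds and $\check\theta$ equals the pilot center plus $\xi$, with $|\xi|<r_0$. On this event $\check H=\nabla^2U(\xi)\succeq\kappa I$ and $|\check u|\le C$. Lemma 8, (14) and (17) give

$$\check\theta-\theta_*=\mathcal O(\rho+a/n),\qquad\check u-u=\check H^{-1}\{\nabla\phi(\check\theta)-\check Hu\}=\mathcal O(\omega).$$

Conditional on the pilot, the mean of (8) is

$$\phi(\check\theta)-\check u^\top\nabla M(\check\theta)=\phi(\theta_*)+(u-\check u)^\top H(\check\theta-\theta_*)+O(|\check\theta-\theta_*|^2).$$

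After subtracting the second-half average of $u^\top s_i$, its conditional standard deviation is at most $C(|\check\theta-\theta_*|+\epsilon|\check u-u|)/\sqrt n$. Both errors are $\mathcal O\{\omega(a+|h|)/\sqrt n\}$.

Average the two halves. Truncation is bounded and 1-Lipschitz. By Hoeffding's inequality, it leaves $\phi(\theta_*)+u^\top\bar s$ unchanged outside an exponentially small event. Hence

$$\|\widehat\phi-\phi(\theta_*)-u^\top\bar s\|_2\lesssim\omega(a+|h|)/\sqrt n.$$

Equations (22) and (23) complete the proof. ∎

*Proof of Proposition 6.* The model satisfies the local setting with (A2)(a). Let $\mathbf e$ be the first coordinate vector and $v_\phi=\lambda(1-\lambda)$. Then

$$H_0=v_\phi I,\qquad u_0=-\mathbf e,\qquad Q_0=v_\phi(1-2\lambda)(I-\mathbf e\mathbf e^\top).$$

The matrix $H_1^0=\mathcal I$ depends only on $X_1$, so the expectations in $\beta_1$ and $\beta_2$ vanish. This gives (9).

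(a) The risk ratio follows from (6) and (9). By (11), the bias has exact order $ap/n$ when $p^2/n\to\infty$, while the sampling standard deviation is $O(a/\sqrt n)$. By (4), the adjusted and raw endpoints lie within $O_p(a/\sqrt n)$ and $O_p(\sqrt{a/n})$ of $\bar\phi$, respectively. The bias dominates in each stated regime.

(b) By (6), the limiting risk is $a^2v_\phi+\{(1-a)hv_\phi+(a+a^2)\beta\}^2$. The term in braces is at least $2\beta+(1-a)(hv_\phi-3\beta)$. The excess over the value at $a=1$ is therefore at least

$$(1-a)\{4\beta(hv_\phi-3\beta)-2v_\phi\}>0.$$

(c) Let $\mathbf X$ be the $n\times(p-1)$ covariate matrix, $\mathbf Z=[\mathbf 1,\mathbf X]$, and $y=(1,-\mathbf X^\top\mathbf 1/(n+p))$. The Wishart moments are $\mathbb E\mathbf X\mathbf X^\top=(p-1)I$ and $\mathbb E(\mathbf X\mathbf X^\top)^2=(p-1)(n+p)I$. They give

$$\mathbb E|\mathbf Zy|^2=\frac{n(n+1)}{n+p},\qquad\mathbb E|y|^2\le2.$$

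The negative log posterior $\mathcal U$ has Hessian at most $\mathbf Z^\top\mathbf Z/(4a)+I$. Integration by parts gives

$$\operatorname{Cov}_\Pi(\phi,y^\top\nabla\mathcal U)=-\mathbb E_\Pi\{\phi(1-\phi)\},\qquad\operatorname{Var}_\Pi(y^\top\nabla\mathcal U)=\mathbb E_\Pi(y^\top\nabla^2\mathcal U\,y).$$

By Cauchy–Schwarz over the cohort and the posterior jointly,

$$\big[\mathbb E\,\mathbb E_\Pi\{\phi(1-\phi)\}\big]^2\le\mathbb EV_{\rm post}\Big\{\frac{n(n+1)}{4a(n+p)}+2\Big\}.$$

The symmetry $(\delta,\theta)\mapsto(1-\delta,-\theta)$ gives $\mathbb E\bar\phi=1/2$. By Theorem 1, $V_{\rm samp}$ and $\mathbb EV_{\rm post}$ are $O(1/n)$. The left side therefore tends to $1/16$. Since $v_\phi=1/4$, this proves (c).

(d) Here $\theta_*=0$, and the third derivative of the logistic loss vanishes at zero. The remainder in (18) is thus bounded by $C(n^{-1}\sum_j|Z_j^\top\xi|^6)^{1/2}+C|\xi|^3=\mathcal O(a^{3/2})$. Likewise $\phi(\xi)=1/2-Z_0^\top\xi/4+\mathcal O(a^{3/2})$. Since $\widehat H=\mathbf Z^\top\mathbf Z/(4n)+aI/n$,

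$$\bar\phi-\tfrac12=-aZ_0^\top(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top(\delta-\tfrac12\mathbf 1)\,\mathbf 1\{\mathbf Z^\top\mathbf Z\succeq\kappa nI\}+\mathcal O(a^{3/2}).$$

The indicator equals one on $G$. The leading term has second moment $a^2/4$ times the expectation of $\operatorname{tr}(\mathbf Z^\top\mathbf Z)^{-1}$ restricted to the indicated event. The intercept contributes $O(1/n)$ to this trace. Each other diagonal entry is the reciprocal of a $\chi^2_{n-p+1}$ variable, with mean $1/(n-p-1)$. Hence

$$\mathbb E(\bar\phi-\phi_0)^2=\frac{a^2}4\Big\{\frac\gamma{1-\gamma}+o(1)\Big\}.$$

Since $\mathbb E\mathcal R_\phi(\eta)=a^2\mathbb E|Z_0|^2/4=a^2p/4$, the ratio tends to $1/(1-\gamma)$. ∎
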